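# Exact error exponents for invariant discrimination between two high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let two centered $p$-variate normal populations have unknown covariance matrices $\Sigma_{p,1},\Sigma_{p,2}$. A new observation is to be allocated to one of them using training samples of sizes $n_1,n_2$. Suppose that $n_j/p\to\nu_j\in(1,\infty)$, and that the spectrum of $\Sigma_{p,2}\Sigma_{p,1}^{-1}$ stays away from $0$ and $\infty$ and has a limiting distribution $D$. This article determines the best exponential decay rates of the two error probabilities that a linearly invariant rule can guarantee when $D$ is given. The whole trade-off between the rates is obtained from one explicit integral of a Stieltjes transform. A rule that does not know $D$ attains it for every $D$. The rule adds the new observation to each sample in turn, diagonalizes, and compares two Bartlett statistics. In the nontrivial range of the trade-off, rules based on the two sample Mahalanobis distances guarantee strictly less, unless the limiting sample spectrum has Wachter's form.

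*Keywords:* Discriminant analysis, Error exponent, High-dimensional asymptotics, Markov–Krein correspondence, Random matrix theory, Two-sample problem.

## 1. Introduction

One of the main reasons for estimating two covariance matrices is to tell two populations apart. If the matrices are known, the best rule is quadratic, and its error decays exponentially at a rate fixed by the spectrum of their ratio [5]. When the dimension is comparable to the sample sizes, the matrices cannot be estimated consistently without structural assumptions. Wen [22] showed that the spectrum of the ratio still can be. Building on Loh [16], he also found the asymptotically best equivariant shrinkage estimator of the pair under Stein's loss. Couillet et al. [6] estimated distances between the populations. Such distances, however, describe what can be done by someone who knows the matrices. We ask what can be done by someone who has only the samples.

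Yang and Cheng [24] showed that the sample quadratic rule can be as poor as guessing in this regime. They corrected it and computed the limiting error. Regularized rules were analyzed in [7], and optimality results under sparsity appear in [4, 21]. When a positive fraction of the eigenvalues of the ratio stay away from one, the error of the corrected rule tends to zero, so limiting errors no longer rank procedures. Error exponents do. For finite alphabets, exponents of universal tests and of classification from training data go back to Hoeffding [12] and Gutman [10]. To our knowledge, the optimal exponents have not been found for unstructured high-dimensional covariance matrices.

We work with the normal, nonsingular case of the framework of [22].

**Assumption 1.** The $p\times n_1$ matrix $X$, the $p\times n_2$ matrix $Y$ and the vector $z$ are independent. The columns of $X$ are iid $\mathcal N(0,\Sigma_{p,1})$ and those of $Y$ are iid $\mathcal N(0,\Sigma_{p,2})$. Under $P_j$, $z\sim\mathcal N(0,\Sigma_{p,j})$. We write $A=XX^\top$ and $B=YY^\top$.

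**Assumption 2.** As $p\to\infty$, $n_j/p\to\nu_j=1/c_j\in(1,\infty)$ for $j\in\{1,2\}$.

**Assumption 3.** The spectral distribution $D_p$ of $\Sigma_{p,2}\Sigma_{p,1}^{-1}$ converges weakly to $D$, and all $D_p$ are supported in one compact interval $K\subset(0,\infty)$.

A sequence of pairs satisfying Assumption 3 for some $K$ is called a *$D$-sequence*. Nothing is assumed about either matrix separately.

A rule $\varphi(X,Y,z)\in[0,1]$ gives the probability of allocating $z$ to population 2. It is *invariant* if $\varphi(GX,GY,Gz)=\varphi(X,Y,z)$ for every invertible $G$. This is the group used in [16, 22]. The error probabilities are $\alpha_1=\mathrm E_1\varphi$ and $\alpha_2=\mathrm E_2(1-\varphi)$. Their trade-off on the exponential scale is described by the risks
$$R_\tau(\varphi)=\alpha_1+e^{-p\tau}\alpha_2,\qquad\tau\in\mathbb R.\tag{1}$$
The case $\tau=0$ corresponds to equal priors and costs.

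The first goal of this article is to find the largest exponent of $R_\tau$ that invariant rules can guarantee over all $D$-sequences. It is the quantity $E_D(\tau)$ in (9)–(10). The second goal is to attain it without knowing $D$. Our rule does so without estimating the covariance matrices or the spectrum of their ratio. We make no claim about non-invariant rules, non-normal data or singular sample covariance matrices.

Several ingredients are borrowed. Testing whether a new point is exchangeable with a sample is the idea of conformal prediction [20], and our test statistic has Bartlett's form [3]. Reversed relative entropy is known to govern the large deviations of random spectral measures [8]. The Markov–Krein correspondence is classical [14, 15], and a log-sine entropy for interlacing sequences appears in [18]. Two further steps solve the problem. The two relative entropies become integrals of pointwise functions of one common phase, so they can be minimized together explicitly. A convexity argument then controls the invariant likelihood ratio at order $p$ without evaluating the hypergeometric functions that define it.

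Section 2 collects preliminary results and computes the exponent. Section 3 constructs the rule and bounds its errors in Theorem 2. Section 4 gives the matching lower bound in Theorem 3 and compares the rule with others. Proofs are deferred to the appendices.

We abbreviate spectral distribution and limiting spectral distribution to SD and LSD. The Stieltjes transform of a measure $\sigma$ is $m_\sigma(w)=\int(x-w)^{-1}d\sigma(x)$, and $\mathrm{KL}(\mu\|\sigma)=\int\ln(d\mu/d\sigma)\,d\mu$, with value $\infty$ unless $\mu\ll\sigma$. The unit mass at $x$ is $\delta_x$. On the closure of the upper half-plane $\mathbb C^+$, arguments lie in $[0,\pi]$. We set $\arg0=0$ and $0\cdot\infty=0$.

## 2. Some preliminary results

### 2.1. The limiting spectral distribution of $B(A+B)^{-1}$

The following facts are known; see Section 2 of [22] and [2, 19, 25]. The SD $F_p$ of $B(A+B)^{-1}$ converges to a nonrandom distribution $F$. There is a compact subinterval of $(0,1)$, depending only on $\nu_1,\nu_2,K$, that contains $\mathrm{Supp}(F)$ and, with probability tending to one, $\mathrm{Supp}(F_p)$. The transform $m_F$ extends continuously from $\mathbb C^+$ to $\mathbb R$. Denoting the extension by $\check m$, the density of $F$ is $\rho=\pi^{-1}\mathrm{Im}\,\check m$.

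Let $L$ and $H$ be the LSDs of $(B/n_2)(A/n_1)^{-1}$ and $(A/n_1)^{-1}\Sigma_{p,2}$. For $w\in\mathbb C^+$, put $\ell=\nu_1w/\{\nu_2(1-w)\}$ and
$$M=M(w)=1-w+w(1-w)m_F(w)=\int\frac{t}{t-\ell}\,dL(t).\tag{2}$$
The companion transform $\underline m=(c_2M-1)/\ell\in\mathbb C^+$ solves the Marčenko–Pastur equation
$$\ell=-\frac1{\underline m}+c_2\int\frac{t}{1+t\underline m}\,dH(t).\tag{3}$$
Theorem 1 of [22], with $\omega=-m_0$ in its notation, reads
$$M=\int\frac{t}{t-\omega}\,dD(t),\qquad\omega=\ell\,\frac{1-c_1(1-M)}{1-c_2M}\in\mathbb C^+.\tag{4}$$

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

*a) $|M|\le\sqrt{\nu_2}$ and $|1-M|\le\sqrt{\nu_1}$.*

*b) For every $\varepsilon>0$, $p^{-1}\ln\Pr(\|F_p-F\|_\infty>\varepsilon)\to-\infty$.*

*c) Given $\delta\in(0,1/2)$, there is a compact interval $J\subset(0,\infty)$ with the following property. Let $D^\varepsilon=(1-\varepsilon)D+\varepsilon\,\mathrm{Unif}(J)$, and mark the associated objects by $\varepsilon$. Then $\rho^\varepsilon>0$ on $[\delta,1-\delta]$ for all $\varepsilon\in(0,1)$, and the $\check m^\varepsilon$ are uniformly bounded. As $\varepsilon\to0$, $\rho^\varepsilon\to\rho$ uniformly and $\check m^\varepsilon\to\check m$ in $L^2(0,1)$.*

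### 2.2. The Markov–Krein correspondence

A *phase* is a measurable function $\theta:[0,1]\to[0,\pi]$, identified up to null sets. The relation
$$(1-w)\,m_{\sigma_\theta}(w)=\exp\Big\{\frac1\pi\int_0^1\frac{\theta(x)}{x-w}\,dx\Big\},\qquad w\notin[0,1],\tag{5}$$
is a bijection between phases and probability measures $\sigma_\theta$ on $[0,1]$; see [14, 15]. Expansion at infinity shows that the moments of either object are polynomials in those of the other. Hence weak convergence of measures is equivalent to weak-* convergence of phases.

Write $\sigma_\theta^*=\sigma_{\pi-\theta}$. By (5),
$$-w(1-w)\,m_\sigma(w)\,m_{\sigma^*}(w)=1.\tag{6}$$

### 2.3. The exponent

Define the companion distributions $\underline F_1=\{F+(\nu_1-1)\delta_1\}/\nu_1$ and $\underline F_2=\{F+(\nu_2-1)\delta_0\}/\nu_2$, and put
$$I_1(\theta)=\frac{\nu_1}2\mathrm{KL}(\underline F_1\|\sigma_\theta),\qquad I_2(\theta)=\frac{\nu_2}2\mathrm{KL}(\underline F_2\|\sigma_\theta^*).\tag{7}$$
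For $s\in[0,1]$, $x\in(0,1)$ and $\tau\in\mathbb R$, let
$$\zeta_s(x)=(1-s)\frac{\nu_1-1}{1-x}+s\,\frac{\nu_2-1}{x}+(1-2s)\,\mathrm{Re}\,\check m(x)+\mathbf i\pi\rho(x),\tag{8}$$
$$C_D(s)=\frac1{2\pi}\int_0^1\mathrm{Im}\big\{\zeta_s\ln\zeta_s-(1-s)\zeta_0\ln\zeta_0-s\zeta_1\ln\zeta_1\big\}\,dx,\tag{9}$$
$$E_D(\tau)=\max_{s\in[0,1]}\{C_D(s)+s\tau\}.\tag{10}$$
Note that $\zeta_s=(1-s)\zeta_0+s\zeta_1$. The function $\check m$ is bounded, positive to the left of $\mathrm{Supp}(F)$ and negative to its right. Hence $\zeta_0$ and $\zeta_1$ are real and positive near $0$ and $1$, and the integrand in (9) vanishes there.

**Theorem 1.** *Under Assumptions 1–3, for every $s\in[0,1]$,*
$$\min_\theta\{(1-s)I_1(\theta)+sI_2(\theta)\}=C_D(s),$$
*and the minimum is attained at $\theta=\arg\zeta_s$. The function $C_D$ is continuous and concave and vanishes at $0$ and $1$. If $D\ne\delta_1$, it is positive on $(0,1)$.*

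## 3. An allocation rule

### 3.1. Constructing the rule

Split $\{1,\dots,p\}$ into $k_p$ blocks of consecutive indices, with sizes $p_1,\dots,p_{k_p}$. We require only that $k_p=o(p)$ and $\max_{k\ge1}p_k=o(p)$. Blocks of size about $\sqrt p$ will do.

First add $z$ to sample 1, and find $G$ such that
$$A+zz^\top=GG^\top,\qquad B=G\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\,G^\top,\qquad\lambda_1\le\dots\le\lambda_p.$$
Almost surely, $G$ is unique up to the signs of its columns. Let $u=G^{-1}z$, and let $U_k$ be the sum of $u_i^2$ over block $k$. With $U_0=1-\|u\|^2$ and $p_0=n_1+1-p$, define
$$T_1=\frac12\sum_{k=0}^{k_p}p_k\ln\frac{p_k}{(n_1+1)U_k}\ \ge0.\tag{11}$$
Next add $z$ to sample 2 instead. The same construction with the samples interchanged gives $\tilde G,\tilde\lambda_i,\tilde u,\tilde U_0$ and $T_2$. The proposed rule is
$$\hat\varphi_\tau=\mathbf 1(T_1-T_2>p\tau).\tag{12}$$
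It is invariant and requires two generalized eigendecompositions.

Let $W=A+B+zz^\top$. Denote by $f_i'$ and $f_i''$ the ascending eigenvalues of $BW^{-1}$ and $(B+zz^\top)W^{-1}$. They interlace, $f_i'\le f_i''\le f_{i+1}'$, and both empirical distributions are within $1/p$ of $F_p$ in the supremum norm. We have $f_i'=\lambda_i/(1+\lambda_i)$, while the $f_i''$ are the numbers $1/(1+\tilde\lambda_i)$ in reverse order. Put
$$\sigma_p=\sum_iu_i^2\delta_{f_i'}+U_0\delta_1,\qquad\tilde\sigma_p=\sum_i\tilde u_i^2\delta_{1/(1+\tilde\lambda_i)}+\tilde U_0\delta_0.$$

**Proposition 2.** *Under Assumptions 1–2, the following hold.*

*a) Under $P_1$, the vector $(u_1^2,\dots,u_p^2,U_0)$ is independent of $f'$ and is Dirichlet with parameters $(1/2,\dots,1/2,p_0/2)$. The symmetric statement holds under $P_2$. For each fixed real $t$, $P_j(T_j\ge pt)\le e^{-pt+o(p)}$, uniformly in the covariance matrices.*

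*b) The phase of $\sigma_p$ is $\theta_p=\pi\sum_i\mathbf 1_{[f_i',f_i'')}$, and $\tilde\sigma_p=\sigma_p^*$.*

### 3.2. Error probabilities

Part a) says that $T_j$ is rarely large when $z$ comes from population $j$. Part b) and Theorem 1 imply that $T_1$ and $T_2$ cannot both be small, whatever the value of $z$. Together they give the following result.

**Theorem 2.** *Under Assumptions 1–2, for every $D$, every $D$-sequence and every $\tau\in\mathbb R$, the rule $\hat\varphi_\tau$ satisfies*
$$\alpha_1\le\exp\{-pE_D(\tau)+o(p)\},\qquad\alpha_2\le\exp[-p\{E_D(\tau)-\tau\}+o(p)].$$
*In particular, $\limsup p^{-1}\ln R_\tau(\hat\varphi_\tau)\le-E_D(\tau)$.*

## 4. Optimality

### 4.1. The oracle risk

For a given pair $(\Sigma_{p,1},\Sigma_{p,2})$, let $R^*_\tau$ be the infimum of (1) over all invariant rules. This is the risk of an oracle that knows every eigenvalue of $\Sigma_{p,2}\Sigma_{p,1}^{-1}$.

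**Theorem 3.** *Let Assumptions 1–2 hold, let $D$ have compact support in $(0,\infty)$, and let $\tau\in\mathbb R$.*

*a) There is a $D$-sequence along which $p^{-1}\ln R_\tau^*\to-E_D(\tau)$.*

*b) The same limit holds along every $D$-sequence if some maximizer $s$ in (10) satisfies*
$$\min\{(1-s)\nu_1,\ s\nu_2\}>\tfrac12+|1-2s|\big\{\sqrt{\max(\nu_1,\nu_2)}-\tfrac12\big\}.\tag{13}$$

Thus no sequence of invariant rules, even one designed for $D$, improves both exponents of Theorem 2 along all $D$-sequences. Under (13), our rule matches the exponent of the oracle along each individual sequence.

Condition (13) always holds in a neighborhood of $s=1/2$. For example, if $\nu_1=\nu_2$ and $D$ is unchanged by $t\mapsto1/t$, then $C_D$ is symmetric about $1/2$, and part b) applies at $\tau=0$. The sequence constructed in part a) uses the freedom, left by Assumption 3, to move $o(p)$ population eigenvalues.

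**Remark 1.** Unknown means can be allowed if their squared Mahalanobis distance is $o(p)$. Take samples of sizes $n_j+1$, let $A,B$ be the centered scatter matrices, and replace $z$ by $z-\bar x$, where $\bar x$ is the first sample mean. This vector is independent of $(A,B)$. Under population $j$, its density relative to $\mathcal N(0,\Sigma_{p,j})$ has $L^q$ norm $e^{o(p)}$ for each fixed $q$. Hölder's inequality therefore preserves Theorem 2. The lower bound applies to affine invariant rules on taking both means to be zero.

### 4.2. Comparison with other rules

#### 4.2.1. Compared to plugging in the optimal estimator

An optimal estimator need not give a usable rule. Suppose $\Sigma_{p,2}=d\,\Sigma_{p,1}$ with $d>1$ known. The best equivariant estimator under Stein's loss is the pooled one, $\hat\Sigma_1=(A+B/d)/(n_1+n_2)$ and $\hat\Sigma_2=d\hat\Sigma_1$. The plug-in rule chooses population 2 when
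$$(1-1/d)\,z^\top\hat\Sigma_1^{-1}z>p\ln d.$$
Under $P_1$, $z^\top\hat\Sigma_1^{-1}z/p\to\nu/(\nu-1)$ in probability, where $\nu=\nu_1+\nu_2$. Hence $\alpha_1\to1$ whenever $d\ln d/(d-1)<\nu/(\nu-1)$, which holds for $d$ close to one. Both errors of $\hat\varphi_0$ are exponentially small for every $d\neq1$.

#### 4.2.2. Compared to rules based on Mahalanobis distances

Let
$$r=(r_1,r_2,r_3)=\big(z^\top A^{-1}z,\ z^\top B^{-1}z,\ p^{-1}\ln\det(BA^{-1})\big).$$
We call $\mathbf 1\{\chi_p(r)>0\}$ a *Mahalanobis rule* if $\chi_p$ converges locally uniformly to a continuous $\chi$ and, for each $r_3$, the zero set of $\chi(\cdot,\cdot,r_3)$ has empty interior. The functions $\chi_p$ may depend on $D$.

This class contains the zero-mean versions of the sample quadratic rule, the likelihood ratio rule [1], the predictive rule [9] and the corrected rule of [24]. In general, no recalibration within it is optimal.

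**Theorem 4.** *In the setting of Theorem 3, suppose that $E_D(\tau)>\max(0,\tau)$, as is the case for $\tau=0$ and $D\ne\delta_1$. Suppose also that $\rho$ is not of Wachter's form*
$$\rho(x)=\text{const}\cdot\frac{\sqrt{\{(b-x)(x-a)\}_+}}{x(1-x)}.\tag{14}$$
*Then every Mahalanobis rule satisfies $\liminf p^{-1}\ln R_\tau>-E_D(\tau)$ along some $D$-sequence. Under the condition of Theorem 3 b), this holds along every $D$-sequence.*

### 4.3. The order of the shrunk eigenvalues

Section 4.6.1 of [22] observes that the optimal shrinkage functions $\psi$ and $\phi$ need not be monotone. It raises the possibility that $\phi/(\psi+\phi)$ nevertheless preserves the order of the sample eigenvalues. Our analysis of the likelihood confirms this on the limiting support.

**Corollary 1.** *If $c_1,c_2\in(0,1)$, then for the oracle shrinkage functions in Theorem 7 of [22], $\phi^{\rm or}/(\psi^{\rm or}+\phi^{\rm or})$ is nondecreasing on the support of the LSD.*

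## Appendix A. Proofs for Section 2

Since all quantities of interest are invariant, the appendices take $\Sigma_{p,1}=I$ and $\Sigma_{p,2}=\Lambda$, a diagonal matrix with SD $D_p$.

### A.1. Proof of Proposition 1

a) Put $a(t)=t\underline m/(1+t\underline m)$. Multiplying (3) by $\underline m$ gives $M=\int a\,dH$. The imaginary part of (3) gives
$$c_2\int|a|^2dH<1.\tag{A.1}$$
Hence $|M|\le\sqrt{\nu_2}$. Interchanging the samples replaces $M(w)$ by $1-M(1-w)$, which gives the other bound.

b) For a $p\times n$ standard normal matrix $Z$ with $n-p\ge4$, and for $t\ge1$, Section 10.1 of [11] gives
$$\Pr(\|Z\|>\sqrt p+\sqrt n+t)\le e^{-t^2/2},\qquad\Pr\Big\{s_{\min}(Z)\le\frac{n-p+1}{e\sqrt n\,t}\Big\}\le t^{-(n-p)}.$$
Write $Y=\Lambda^{1/2}Y_0$. Let $\Omega$ be the set where $s_{\min}(X)\ge\sqrt p/\ln p$ and $\|X\|,\|Y_0\|\le\sqrt p\ln p$. Then $p^{-1}\ln\Pr(\Omega^c)\to-\infty$.

The atoms of $F_p$ are $s^2/(1+s^2)$, where $s$ runs over the $p$ nonzero singular values of $X^\top A^{-1}\Lambda^{1/2}Y_0$. By the resolvent identity, this matrix is $O(p^{-1/2}\ln^7p)$-Lipschitz in $(X,Y_0)\in\Omega$ for the Frobenius norm. The vector of singular values is 1-Lipschitz for that norm. So, for a fixed Lipschitz function $h$, the statistic $\int h\,dF_p$ is $O(p^{-1}\ln^7p)$-Lipschitz on $\Omega$.

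Extend this statistic to the whole space with the same constant. By Gaussian concentration, the extension deviates from its median by more than $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2p^2/\ln^{14}p)$. The median tends to $\int h\,dF$. Since $F$ is continuous, finitely many $h$ suffice to control $\|F_p-F\|_\infty$.

c) By part a) and (4), if $M^\varepsilon$ tends to a real limit as $w\to x\in[\delta,1-\delta]$, then $\omega$ tends to a real $\omega_0$ with
$$(1-\sqrt{c_1})/2\le\omega_0/\ell\le2/(1-\sqrt{c_2}).$$
Choose $J$ whose interior contains all values allowed by these bounds for $x\in[\delta,1-\delta]$. If $\rho^\varepsilon(x)=0$, then $\mathrm{Im}\,M^\varepsilon\to0$. On the other hand, (4) gives
$$\mathrm{Im}\,M^\varepsilon\ge\frac{\varepsilon\min J}{|J|}\int_J\frac{\mathrm{Im}\,\omega}{|t-\omega|^2}\,dt\longrightarrow\frac{\pi\varepsilon\min J}{|J|}>0.$$
This contradiction proves positivity. The $F^\varepsilon$ are supported in a common compact subinterval of $(0,1)$, so (2) and part a) bound the $\check m^\varepsilon$ uniformly.

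Next, differentiating (3) in $\ell$ gives $\underline m'=\underline m^2/(1-c_2\int a^2dH)$. By (A.1),
$$\Big|1-c_2\int a^2dH\Big|\ge c_2\int\{|a|^2-\mathrm{Re}(a^2)\}\,dH\ge2c_2(\mathrm{Im}\,M)^2.$$
Since $c_2\ell\,dM/d\ell=\ell\underline m+\ell^2\underline m'$ and $|\ell\underline m|\le2$, we obtain
$$(\mathrm{Im}\,M)^2\,|\ell\,dM/d\ell|\le4\nu_2^2.$$
Thus the boundary value $\{\pi x(1-x)\rho(x)\}^3$ of $(\mathrm{Im}\,M)^3$ is locally Lipschitz on $(0,1)$, uniformly in $D$. The $\rho^\varepsilon$ are therefore equicontinuous.

A $D^\varepsilon$-sequence is obtained from a $D$-sequence by changing $\varepsilon p+o(p)$ entries of $\Lambda$. This changes $B$ by a matrix of rank at most $2\varepsilon p+o(p)$, so $\|F^\varepsilon-F\|_\infty\le2\varepsilon$. The Arzelà–Ascoli theorem now gives $\rho^\varepsilon\to\rho$ uniformly. The Hilbert transform is bounded on $L^2$, so $\check m^\varepsilon\to\check m$ in $L^2$. □

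### A.2. Proof of Theorem 1

Let $\mathcal H\theta(x)=\pi^{-1}\mathrm{PV}\int\theta(t)(t-x)^{-1}dt$. Taking boundary values in (5)–(6), the absolutely continuous parts of $\sigma_\theta$ and $\sigma_\theta^*$ have densities
$$\frac{e^{\mathcal H\theta}\sin\theta}{\pi(1-x)}\qquad\text{and}\qquad\frac{e^{-\mathcal H\theta}\sin\theta}{\pi x}.$$
Letting $w\downarrow1$ and $w\uparrow0$ gives
$$\sigma_\theta\{1\}=\exp\Big(-\frac1\pi\int\frac{\theta\,dx}{1-x}\Big),\qquad\sigma_\theta^*\{0\}=\exp\Big(-\frac1\pi\int\frac{\theta\,dx}{x}\Big).\tag{A.2}$$
The Hilbert transform is skew-symmetric on $L^2$, so $\int\rho\,\mathcal H\theta\,dx=-\pi^{-1}\int\theta\,\mathrm{Re}\,\check m\,dx$.

Set $Q(\zeta,\theta)=\theta\,\mathrm{Re}\,\zeta-\mathrm{Im}\,\zeta\,\ln\sin\theta$ and $\beta(\nu)=\nu\ln\nu-(\nu-1)\ln(\nu-1)$. Substitution in (7) yields
$$2I_j(\theta)=\kappa_j+\frac1\pi\int_0^1Q(\zeta_{j-1},\theta)\,dx,\tag{A.3}$$
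where
$$\kappa_1=\int\rho\ln\{\pi(1-x)\rho\}\,dx-\beta(\nu_1),\qquad\kappa_2=\int\rho\ln(\pi x\rho)\,dx-\beta(\nu_2).$$
The only terms that can fail to be integrable are nonnegative, so (A.3) also holds when either side is $+\infty$.

The function $Q(\zeta,\cdot)$ is convex on $[0,\pi]$, and
$$\min Q(\zeta,\cdot)=Q(\zeta,\arg\zeta)=\mathrm{Im}(\zeta\ln\zeta)-\mathrm{Im}\,\zeta\,\ln\mathrm{Im}\,\zeta.$$
Phases are subject only to pointwise constraints, so (A.3) can be minimized pointwise. Since $\min I_j=0$, we get
$$\kappa_j=-\frac1\pi\int Q(\zeta_{j-1},\arg\zeta_{j-1})\,dx.$$
Moreover, $(1-s)Q(\zeta_0,\theta)+sQ(\zeta_1,\theta)=Q(\zeta_s,\theta)$, and $\mathrm{Im}\,\zeta_s$ does not depend on $s$. Pointwise minimization now gives (9). Concavity follows because $C_D$ is a minimum of affine functions. Continuity and the end values are read from (9).

Finally, suppose $C_D(s)=0$ for some $s\in(0,1)$. Then $\underline F_2=\underline F_1^*$. Letting $w\to0$ in (6) gives $\int x^{-1}(1-x)\,dF=\nu_1/(\nu_2-1)$. The first-order terms of (2) and (4) at $w=0$ give
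$$\int\frac{1-x}x\,dF=\frac{\nu_1}{\nu_2-1}\int t^{-1}dD.$$
Hence $\int t^{-1}dD=1$, and by symmetry $\int t\,dD=1$. So $\int(t+t^{-1}-2)\,dD=0$, which forces $D=\delta_1$. □

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 2

a) Under $P_1$, multiplying $(X,z)$ on the right by an independent Haar orthogonal matrix preserves its law and leaves $A+zz^\top$ unchanged. The rows of $G^{-1}(X,z)$ are orthonormal. So, given $(A+zz^\top,B)$, the vector $u$ is distributed as the first $p$ coordinates of a uniform unit vector in $\mathbb R^{n_1+1}$. This proves the Dirichlet statement.

With $a_k=p_k/2$, $a=(n_1+1)/2$ and $0<\lambda<1$, it follows that
$$\mathrm E_1e^{\lambda T_1}=\frac{\Gamma(a)}{\Gamma\{(1-\lambda)a\}}\prod_{k=0}^{k_p}\Big(\frac{a_k}a\Big)^{\lambda a_k}\frac{\Gamma\{(1-\lambda)a_k\}}{\Gamma(a_k)}.$$
Uniformly in $x\ge1/2$, Stirling's formula gives
$$\ln\frac{\Gamma\{(1-\lambda)x\}}{\Gamma(x)}=-\lambda x\ln x+x\{\lambda+(1-\lambda)\ln(1-\lambda)\}+O_\lambda(1).$$
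The main terms cancel, so $\ln\mathrm E_1e^{\lambda T_1}=O_\lambda(k_p)=o(p)$. Apply Markov's inequality and let $\lambda\uparrow1$. The argument for $T_2$ is the same.

b) We have
$$B-wW=G\,\mathrm{diag}\Big(\frac{f_i'-w}{1-f_i'}\Big)G^\top,\qquad B+zz^\top-wW=\tilde G\,\mathrm{diag}\{1-w(1+\tilde\lambda_i)\}\tilde G^\top.$$
The matrix determinant lemma, applied in both directions, gives
$$\prod_i\frac{f_i''-w}{f_i'-w}=1+\int\frac{1-x}{x-w}\,d\sigma_p=(1-w)m_{\sigma_p}(w),\tag{B.1}$$
$$\prod_i\frac{f_i'-w}{f_i''-w}=1-\int\frac{x}{x-w}\,d\tilde\sigma_p=-w\,m_{\tilde\sigma_p}(w).$$
Comparison with (5) and (6) completes the proof. □

### B.2. Proof of Theorem 2

Let $s$ attain the maximum in (10), and fix $\eta>0$. We claim that there is $\varepsilon>0$ such that, for all large $p$,
$$\|F_p-F\|_\infty\le\varepsilon\quad\Longrightarrow\quad(1-s)T_1+sT_2\ge p\{C_D(s)-\eta\}.\tag{B.2}$$

Otherwise the inequality fails along a sequence of data sets with $p\to\infty$ and $F_p\to F$. Passing to a subsequence, $\sigma_p\to\sigma_\theta$ for some phase $\theta$. By Proposition 2 b), $\tilde\sigma_p\to\sigma_\theta^*$.

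Let $h$ be Lipschitz on $[0,1]$. Let $h_k$ be the minimum of $h(f_i')$ over block $k$, and put $h_0=h(1)$ and $\pi_k=p_k/(n_1+1)$. Jensen's inequality gives
$$\frac{2T_1}{n_1+1}\ge\sum_k\pi_kh_k-\ln\sum_kU_ke^{h_k}\ge\sum_k\pi_kh_k-\ln\int e^h\,d\sigma_p.$$
The blocks occupy intervals of total length at most one, and $\max_{k\ge1}\pi_k\to0$. Hence $\sum_k\pi_kh_k\to\int h\,d\underline F_1$. Taking the supremum over $h$ in the variational formula for relative entropy, we get $\liminf T_1/p\ge I_1(\theta)$. Likewise, $\liminf T_2/p\ge I_2(\theta)$. This contradicts Theorem 1 and proves (B.2).

Suppose now that $\|F_p-F\|_\infty\le\varepsilon$. If $\hat\varphi_\tau=1$, then
$$T_1=(1-s)T_1+sT_2+s(T_1-T_2)\ge p\{E_D(\tau)-\eta\}.$$
If $\hat\varphi_\tau=0$, then
$$T_2=(1-s)T_1+sT_2-(1-s)(T_1-T_2)\ge p\{E_D(\tau)-\tau-\eta\}.$$
Apply Propositions 1 b) and 2 a), and let $\eta\to0$. □

## Appendix C. Proofs for Section 4

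Let $\Theta$ be the set of phases that vanish on $\{\rho=0\}$ and satisfy $\int\rho\ln\sin\theta\,dx>-\infty$. Both $I_1$ and $I_2$ are finite on $\Theta$. Put
$$g(x)=\zeta_0(x)-\zeta_1(x)=\frac{\nu_1-1}{1-x}-\frac{\nu_2-1}x+2\,\mathrm{Re}\,\check m(x).$$

A standard Wishart determinant is a product of independent chi-square variables. This gives $p^{-1}\ln\det(A/p)\to\beta(\nu_1)-1$, and similarly for $B$. Therefore
$$\int\ln\frac x{1-x}\,dF=\int\ln t\,dD+\beta(\nu_2)-\beta(\nu_1).$$
It follows that $\kappa_2-\kappa_1=\int\ln t\,dD$. By (A.3), for $\theta\in\Theta$,
$$I_1(\theta)-I_2(\theta)=\frac1{2\pi}\int g\theta\,dx-\frac12\int\ln t\,dD.\tag{C.1}$$
For $\theta\in\Theta$, also define
$$r(\theta)=\Big(e^{\pi^{-1}\int\theta\,dx/(1-x)}-1,\ \ e^{\pi^{-1}\int\theta\,dx/x}-1,\ \ \int\ln\frac x{1-x}\,dF\Big).$$

The first lemma is a large deviation lower bound of the kind proved in [8].

**Lemma 1.** *Let $\theta\in\Theta$, let $O$ be a weak neighborhood of $\sigma_\theta$, and let $O'$ be a neighborhood of $r(\theta)$. Then, for $j\in\{1,2\}$,*
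$$\liminf p^{-1}\ln P_j(\sigma_p\in O,\ r\in O')\ge-I_j(\theta).$$

**Proof.** By symmetry, take $j=1$. By (5), $\sigma_\theta$ is supported in $\mathrm{Supp}(F)\cup\{1\}$. Partition $[0,1)$ into short intervals whose interior division points are not atoms of $\sigma_\theta$. Intervals of zero $F$-measure then have zero $\sigma_\theta$-measure. Call the others $J_1,\dots,J_m$, and let $J_0=\{1\}$.

Split the indices into consecutive groups of sizes $pF\{J_k\}+O(1)$. Let $V_k$ be the sum of $u_i^2$ over group $k$, and let $V_0=U_0$. By Proposition 2 a) and Stirling's formula, $V$ has density
$$\exp\Big[-\frac{p\nu_1}2\sum_{k=0}^m\underline F_1\{J_k\}\ln\frac{\underline F_1\{J_k\}}{v_k}+o(p)\Big],$$
locally uniformly in the open simplex. Relative entropy decreases under coarsening. So $V$ lies in any given neighborhood of $(\sigma_\theta\{J_k\})_k$ with probability at least $e^{-pI_1(\theta)-o(p)}$.

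Condition on this event. The law of $f'$ is unchanged, so all but $o_P(p)$ of the $f_i'$ in group $k$ lie in $J_k$. The weights remain independent of $f'$ and exchangeable within groups. The total weight of the exceptional indices therefore tends to zero in probability. If the partition and the neighborhood are fine enough, $\sigma_p$ is as close to $\sigma_\theta$ as we wish, with conditional probability tending to one.

Finally, (B.1) at $w=1$ and $w=0$ and the definition of $f'$ give
$$1+r_1=\frac1{U_0},\qquad1+r_2=\int\frac{d\sigma_p}x,\qquad r_3=\frac1p\sum_i\ln\frac{f_i'}{1-f_i'}+\frac{\ln(1+r_1)}p.$$
The $f_i'$ stay in a compact subinterval of $(0,1)$ with probability tending to one. By (5) and (A.2), $r$ is then as close to $r(\theta)$ as we wish. □

Let $N=n_1+n_2+1$. For $f\in[0,1]^p$, define
$$\Phi(f)=\ln\int\exp\Big[-\frac12\sum_i\gamma_i^\top\{(1-f_i)I+f_i\Lambda^{-1}\}\gamma_i\Big]|\det\Gamma|^{N-p}\,d\Gamma,$$
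where $\Gamma$ runs over the $p\times p$ matrices and $\gamma_i$ is its $i$th column.

**Lemma 2.** *a) Every invariant rule satisfies $\mathrm E_2\varphi=\mathrm E_1(\mathcal L\varphi)$, where*
$$\mathcal L=(\det\Lambda)^{-1/2}e^{\Phi(f'')-\Phi(f')}.$$

*b) Under $P_1$, the density of $f'$ is*
$$q(f)\propto e^{\Phi(f)}\prod_if_i^{(n_2-p-1)/2}(1-f_i)^{(n_1-p)/2}\prod_{i<j}(f_j-f_i).$$

*c) $\Phi$ is convex and symmetric, $f_i\le f_j$ implies $\partial_i\Phi(f)\le\partial_j\Phi(f)$, and $|\partial_i\Phi|\le cp$ for a constant $c$.*

**Proof.** For two Lebesgue densities $\mathsf p_1,\mathsf p_2$ of the data matrix $Z=(X,Y,z)$, the likelihood ratio of a maximal invariant is the ratio of the integrals $\int\mathsf p_j(\Gamma Z)|\det\Gamma|^{N-p}d\Gamma$ [23]. After simultaneous diagonalization, these integrals are a common constant times
$$(\det\Lambda)^{-n_2/2}(\det W)^{-N/2}e^{\Phi(f')}\quad\text{and}\quad(\det\Lambda)^{-(n_2+1)/2}(\det W)^{-N/2}e^{\Phi(f'')}.$$
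This proves a). Comparing $P_1$ in the same way with the model $\Lambda=I$, where $f'$ has the multivariate Beta eigenvalue density (Theorem 3.3.4 of [17]), proves b).

The function $\Phi$ is symmetric, and it is convex because it is a log-Laplace transform. Convexity along the segment from $f$ to the vector with $f_i,f_j$ interchanged gives the ordering of the derivatives.

Let $\langle\cdot\rangle$ denote the average with respect to the normalized integrand. Rescaling $\gamma_i$ shows that
$$\langle\gamma_i^\top\{(1-f_i)I+f_i\Lambda^{-1}\}\gamma_i\rangle=N.$$
Hence $\langle\|\gamma_i\|^2\rangle=O(p)$, and so $\partial_i\Phi=\frac12\langle\gamma_i^\top(I-\Lambda^{-1})\gamma_i\rangle=O(p)$. □

For an ordered $f$, let $g_p$ be the step function equal to $2\partial_i\Phi(f)/p$ on $[f_i,f_{i+1})$, with $f_{p+1}=1$, extended to $[0,1]$ by its extreme values. By Lemma 2 c), it is nondecreasing and uniformly bounded. The next lemma identifies its limit at every configuration close to $F$, whether typical or not. The change of variables in its proof is the one used to derive loop equations [13].

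**Lemma 3.** *Let $f=f^{(p)}$ be nonrandom ordered vectors whose empirical distributions converge to $F$. Every subsequence of $(g_p)$ has a further subsequence that converges pointwise to a nondecreasing function equal to $g$ almost everywhere on $\{\rho>0\}$. In particular, $g$ is nondecreasing on $\{\rho>0\}$.*

**Proof.** Fix $h\in C_c^\infty(0,1)$. For small $|t|$, the map $S_t(x)=x+th(x)$ is an increasing diffeomorphism of $[0,1]$. Applied coordinatewise, it gives
$$\mathrm E_1\Big\{\frac{q(S_tf')}{q(f')}\prod_iS_t'(f_i')\Big\}=1.$$
The expression in braces is thus at most $e^p$ with probability tending to one. Choose realizations $\bar f$ of $f'$ for which this holds and whose empirical distributions converge to $F$.

By Lemma 2 b), the terms other than $\Phi$ contribute to $p^{-2}$ times the logarithm of that expression a quantity converging to
$$\frac t2\Big\{\int h\Big(\frac{\nu_2-1}x-\frac{\nu_1-1}{1-x}\Big)dF+\iint\frac{h(x)-h(y)}{x-y}\,dF\,dF\Big\}+O(t^2).$$
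The double integral equals $-2\int h\,\mathrm{Re}\,\check m\,dF$. Therefore
$$\limsup p^{-2}\{\Phi(S_t\bar f)-\Phi(\bar f)\}\le\frac t2\int hg\,dF+O(t^2).\tag{C.2}$$
Both $f$ and $\bar f$ are ordered and have the same limiting distribution, so $\sum_i|f_i-\bar f_i|=o(p)$. Since $|\partial_i\Phi|\le cp$, (C.2) also holds with $f$ in place of $\bar f$.

By convexity, $t\sum_ih(f_i)\partial_i\Phi(f)\le\Phi(S_tf)-\Phi(f)$. Letting $t\to0$ from both sides gives
$$\frac1p\sum_ih(f_i)g_p(f_i)\to\int hg\,dF.$$
The functions $hg_p$ have uniformly bounded variation and $F$ is continuous, so also $\int hg_p\,dF\to\int hg\,dF$. Helly's selection theorem gives the first assertion. The second follows from the continuity of $g$. □

### C.1. Proof of Theorem 3

*Step 1: a lower bound for each $\theta\in\Theta$.* Fix a $D$-sequence, and form $g_p$ from $f'$. Convexity of $\Phi$, interlacing and Proposition 2 b) give
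$$\frac1p\ln\mathcal L\ge\frac1p\sum_i\partial_i\Phi(f')(f_i''-f_i')-\frac12\int\ln t\,dD_p=\frac1{2\pi}\int g_p\theta_p\,dx-\frac12\int\ln t\,dD_p.\tag{C.3}$$

Consider any sequence of data sets with $F_p\to F$ and $\sigma_p\to\sigma_\theta$. Then $\theta_p\to\theta$ in the weak-* sense. Along the subsequences of Lemma 3, $g_p$ converges in $L^1$, and its limit equals $g$ almost everywhere on $\{\theta\ne0\}$. By (C.1), the right side of (C.3) therefore tends to $I_1(\theta)-I_2(\theta)$.

Consequently, for each $\eta>0$ there are a neighborhood $O$ of $\sigma_\theta$ and $\varepsilon>0$ such that, for large $p$,
$$p^{-1}\ln\mathcal L\ge I_1(\theta)-I_2(\theta)-\eta\quad\text{on}\quad\mathcal E=\{\sigma_p\in O,\ \|F_p-F\|_\infty\le\varepsilon\}.$$
Lemma 1 and Proposition 1 b) give $P_1(\mathcal E)\ge e^{-pI_1(\theta)-o(p)}$. For any invariant rule,
$$R_\tau(\varphi)=\mathrm E_1\{\varphi+e^{-p\tau}\mathcal L(1-\varphi)\}\ge\mathrm E_1\{\mathbf 1_{\mathcal E}\min(1,e^{-p\tau}\mathcal L)\}.$$
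Letting $\eta\to0$, we obtain
$$\liminf p^{-1}\ln R_\tau^*\ge-\max\{I_1(\theta),\,I_2(\theta)+\tau\}.\tag{C.4}$$

*Step 2: optimizing over $\Theta$.* By (A.3), the phase $\theta_s=\mathbf 1(\rho>0)\arg\zeta_s$ belongs to $\Theta$ and minimizes $(1-s)I_1+sI_2$ there. The minimum is the concave function
$$C_D^\circ(s)=C_D(s)+\frac12\int_{\{\rho=0\}}\max(-\zeta_s,0)\,dx.\tag{C.5}$$
Its supergradient $I_2(\theta_s)-I_1(\theta_s)$ is continuous in $s$ by (C.1), and hence is its derivative.

Let $s$ maximize $C_D^\circ(s)+s\tau$, and call the maximum $E_D^\circ(\tau)$. The quantity $I_2(\theta_s)+\tau-I_1(\theta_s)$ is zero if $0<s<1$, nonpositive if $s=0$, and nonnegative if $s=1$. In each case,
$$\max\{I_1(\theta_s),\,I_2(\theta_s)+\tau\}=E_D^\circ(\tau).$$
By (C.4), along every $D$-sequence,
$$\liminf p^{-1}\ln R_\tau^*\ge-E_D^\circ(\tau).\tag{C.6}$$

*Step 3: part b).* On $\{\rho=0\}$, the boundary value $M$ is real, and (2) and (8) give
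$$x(1-x)\zeta_s=(1-s)\nu_1x+s\nu_2(1-x)-\tfrac12+(1-2s)(M-\tfrac12).$$
By Proposition 1 a), $1-\sqrt{\nu_1}\le M\le\sqrt{\nu_2}$. So (13) implies $\zeta_s>0$ on this set.

Condition (13) is open. Hence $C_D^\circ=C_D$ near a maximizer in (10) that satisfies it. By concavity, this point also maximizes $C_D^\circ(s)+s\tau$, so $E_D^\circ(\tau)=E_D(\tau)$. Part b) follows from (C.6) and Theorem 2.

*Step 4: part a).* Choose $\delta$ so that $\zeta_0$ and $\zeta_1$ are real and positive outside $[\delta,1-\delta]$, and take $D^\varepsilon$ from Proposition 1 c). The set $\{\rho^\varepsilon=0\}$ lies outside that interval. On it,
$$\max(-\zeta_s^\varepsilon,0)\le|\zeta_s^\varepsilon-\zeta_s|\le|\check m^\varepsilon-\check m|.$$
Thus the integral in (C.5) for $D^\varepsilon$ tends to zero uniformly in $s$.

The integrands in (9) for the $D^\varepsilon$ vanish outside a common compact subinterval of $(0,1)$. On that subinterval, the $\zeta_s^\varepsilon$ are uniformly bounded and converge to $\zeta_s$ in $L^2$, uniformly in $s$. The function $\mathrm{Im}(\zeta\ln\zeta)$ is continuous on the closed upper half-plane. It follows that
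$$C^\circ_{D^\varepsilon}\to C_D\ \text{ uniformly on }[0,1],\qquad E^\circ_{D^\varepsilon}(\tau)\to E_D(\tau).\tag{C.7}$$

For each $k\ge2$, choose a $D^{1/k}$-sequence, with all spectra in one compact interval. By (C.6), there are increasing integers $N_k$ such that, for $p\ge N_k$, the $k$th sequence has SD within Lévy distance $1/k$ of $D^{1/k}$ and satisfies
$$p^{-1}\ln R_\tau^*\ge-E^\circ_{D^{1/k}}(\tau)-1/k.$$
Use the $k$th sequence for $N_k\le p<N_{k+1}$. The result is a $D$-sequence with $\liminf p^{-1}\ln R_\tau^*\ge-E_D(\tau)$. Theorem 2 gives the reverse inequality. □

### C.2. Proof of Theorem 4

We first show that $g$ is not a linear combination of $1/x$ and $1/(1-x)$ on $\{\rho>0\}$. If it were, $\mathrm{Re}\,M$ would agree there with a real affine function $a$. Then $\{M(w)-a(w)\}^2$ would be real on all of $\mathbb R$, and so would extend to an entire function. As $M$ is bounded, this function would be a polynomial of degree at most two. It equals $-\{\pi x(1-x)\rho\}^2$ on $\{\rho>0\}$ and is nonnegative elsewhere on $\mathbb R$. This gives (14), contrary to assumption.

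Hence there is a continuous function $v$, with compact support in $\{\rho>0\}$, such that
$$\int\frac{v\,dx}x=\int\frac{v\,dx}{1-x}=0,\qquad\int gv\,dx=2\pi.$$

Suppose that $s\in(0,1)$ maximizes $C_D^\circ(s)+s\tau$, so that $I_1(\theta_s)=I_2(\theta_s)+\tau=E_D^\circ(\tau)$. At $\theta_s$, the derivatives of $Q(\zeta_0,\cdot)$ and $Q(\zeta_1,\cdot)$ are $sg$ and $-(1-s)g$ on $\{\rho>0\}$. For small $t>0$, (A.3) gives
$$I_1(\theta_s-tv)=E_D^\circ(\tau)-st+O(t^2),\qquad I_2(\theta_s+tv)+\tau=E_D^\circ(\tau)-(1-s)t+O(t^2).\tag{C.8}$$
Fix $t$ and $\gamma>0$ so that both values are below $E_D^\circ(\tau)-\gamma$.

The two phases in (C.8) have the same value of $r(\cdot)$. Adding to both the same small continuous function, supported in $\mathrm{Supp}(v)$, moves the first two coordinates of this value over an open set. We can therefore arrange that $\chi\ne0$ at the common value while keeping both strict inequalities.

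If $\chi>0$ there, Lemma 1 with $j=1$ bounds $\alpha_1$ from below. If $\chi<0$, Lemma 1 with $j=2$ bounds $\alpha_2$ from below. In either case, along every $D$-sequence,
$$\liminf p^{-1}\ln R_\tau\ge-E_D^\circ(\tau)+\gamma.\tag{C.9}$$
Under (13), the maximizer is interior and $E_D^\circ(\tau)=E_D(\tau)$. This proves the second assertion.

For the first, apply the same argument to $D^\varepsilon$ with the same $v$. By (C.7) and $E_D(\tau)>\max(0,\tau)$, the maximizers $s$ stay in a compact subset of $(0,1)$ as $\varepsilon\to0$. By Proposition 1 c), $\int g^\varepsilon v\,dx\to2\pi$, and $\sin\theta_s^\varepsilon$ stays away from zero on $\mathrm{Supp}(v)$. The remainders in (C.8) are therefore uniform, and (C.9) holds for $D^\varepsilon$ with one $\gamma>0$ for all small $\varepsilon$. The diagonal construction in Step 4 of Appendix C.1 finishes the proof. □

### C.3. Proof of Corollary 1

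Evaluate formulas (14)–(15) of [22] at the point corresponding to the eigenvalue $\ell=\nu_1x/\{\nu_2(1-x)\}$. In terms of (2), they give
$$\frac{\phi^{\rm or}}{\psi^{\rm or}}=\frac{x(\nu_1-1+2\,\mathrm{Re}\,M)}{(1-x)(\nu_2+1-2\,\mathrm{Re}\,M)}.$$
The numerator and denominator are positive by Proposition 1 a), and their difference is $x(1-x)g(x)$. So $\phi^{\rm or}/\psi^{\rm or}-1$ has the sign of $g$.

Replacing $\Sigma_{p,2}$ by $\lambda\Sigma_{p,2}$ sends $\ell$ to $\lambda\ell$ and preserves the value of $M$ at corresponding points. It therefore multiplies the ratio by $\lambda$. If the ratio decreased strictly between two points of $\{\rho>0\}$, some $\lambda$ would make it pass from above one to below one. For the rescaled model, $g$ would then pass from positive to negative, contradicting Lemma 3. Hence the ratio is nondecreasing on $\{\rho>0\}$, and by continuity on $\mathrm{Supp}(F)$. □
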